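# On the Read Length and Coverage Required for Assembling Random Diploid and Polyploid Genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterozygosity is usually regarded as an obstacle to *de novo* assembly, and the known necessary conditions for diploid assembly ask each haplotype to meet the haploid conditions on its own. We determine the exact asymptotic read length and coverage needed to assemble a random genome of any fixed ploidy up to switch errors. In our model, reads are error-free, and the haplotypes arise by independent substitutions, at a fixed rate, from a uniformly random ancestor that may contain a fixed number of long, diverged duplications. The critical read length is strictly below the length needed for a single haplotype, by a factor that can reach two. In particular, neither the double repeats nor the interleaved repeats of a haplotype have to be bridged. Above this length, the Lander–Waterman depth is the threshold for diploid genomes. For higher ploidy there is an explicit trade-off between read length and depth. A polynomial-time algorithm, whose degree depends on the model parameters, attains both limits.

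## I. Introduction

A *de novo* assembler receives short substrings (reads) from unknown locations of a genome and must recover the genome without a reference. Before designing an assembler, one would like to know how long and how numerous the reads must be. They must at least cover the genome, which for a genome of length $G$ takes depth about $\ln G$ [1]. They must also be long enough to resolve its repeats.

For haploid genomes this question is well understood. Ukkonen [2] identified interleaved and triple repeats as the obstructions. For a uniformly random genome, assembly is impossible below read length $2\ln G/\ln 4$ [3], and Motahari *et al.* [4] showed that covering the genome suffices above this length. For arbitrary genomes, Bresler *et al.* [5] and Shomorony *et al.* [6] gave necessary and sufficient conditions in terms of the repeats that are *bridged*, i.e., spanned by a read.

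Mahajan, Jain and Kashyap [7] posed the question for diploid genomes, allowing switch errors between the two haplotypes. Their necessary conditions require the interleaved and triple repeats within each haplotype to be bridged (Condition I1). They also require certain pairs of repeats between the haplotypes to be bridged (Condition I2), which they expected to matter little. The algorithms they analysed need the double repeats to be bridged as well. They asked whether another algorithm closes this gap, and what polyploid genomes require.

Other work on several sequences concerns different settings. Si *et al.* [8] and Najafi *et al.* [9] assume that reads are already aligned, and Mohajer *et al.* [10] give the assembler a reference. Levick and Shomorony [11] reconstruct many independent sequences from all their substrings, including in a regime with abundant repeats. Two relevant observations come from practice. The dipSPAdes assembler [12] uses divergence between haplotypes to resolve repeats, and calling allele dosage in polyploids is known to need deep sequencing [13].

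In this paper, we answer both questions of [7] for a random genome model. It combines the random sequence of [4], the random substitutions used in the experiments of [7], and long two-copy duplications. For every fixed ploidy we derive (a) necessary conditions on read length and depth, and (b) a polynomial-time algorithm that succeeds whenever these conditions hold strictly. We do not treat arbitrary genomes.

In this model, Condition I1 is not necessary. A repeat on one haplotype is harmless when a homologous haplotype passes the same locus without one. The read length is instead set by repeats present on all haplotypes at once, and by pairs of repeats of the type in Condition I2. Thus a diploid genome can be assembled from reads that are too short to assemble either haplotype alone. For ploidy three or more, the required depth can exceed the Lander–Waterman depth. For a tetraploid genome the factor can approach $7.33$.

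## II. Preliminaries

### A. Notations and Definitions

Positions lie in $\mathbb Z_G$, and $s[x:y]$ is the substring of $s$ on $[x,y)$. We write $n=\ln G$. All parameters are fixed as $G\to\infty$, and w.h.p. means with probability $1-o(1)$. To *resample* a letter is to replace it by an independent uniform letter of $\{A,C,G,T\}$.

**Ancestor.** There are finitely many duplications, possibly none, indexed by $r\ge1$. Duplication $r$ has an exponent $\gamma_r\in(0,1)$ and a divergence $\sigma_r\in(0,3/4]$. It occupies intervals $I_r$ and $I_r+\Delta_r$ of length $\lfloor G^{\gamma_r}\rfloor$. These intervals are placed arbitrarily, at pairwise distance at least $n^3$.

The ancestor is i.i.d. uniform outside the second copies. Each letter of a second copy is taken from the first copy and resampled with probability $4\sigma_r/3$. We call $\{i,i+\Delta_r\}$, for $i\in I_r$, a *copy pair*. Chance repeats are represented by the index $r=0$, with $\gamma_0=2$ and $\sigma_0=3/4$.

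**Haplotypes.** Fix the ploidy $p\ge2$ and $\theta\in(0,1)$. Each haplotype $X_1,\dots,X_p$ is a copy of the ancestor in which every letter is independently resampled with probability $\theta$. The heterozygosity is $\eta=\frac34(1-(1-\theta)^2)$. We view $X$ as an array with $p$ rows and write $P$ for the law of one column.

**Reads.** Reads are error-free, single-stranded and of length $L=\lceil\ell n\rceil$. Each position of each haplotype starts an independent Poisson$(\lambda)$ number of reads. The depth per haplotype is $\lambda L$, so $\bar c=\lambda\ell$ is the depth normalized by the Lander–Waterman depth.

**Switch errors.** The *genotype* of an array is the sequence of the multisets of letters in its columns. Extending [7], an output is correct *up to switch errors* if its rows can be rotated so that it has the genotype of $X$.

**Exponents.** Define
$$f_j(\sigma)=-\ln\big[(1-\sigma)(1-\eta)^j+\sigma(\eta/3)^j\big],\qquad \alpha_j=-\ln\big[(1-3\theta/4)^j+3(\theta/4)^j\big].$$
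The columns of a copy pair agree in $j$ given rows with probability $e^{-f_j(\sigma_r)}$. For independent columns this probability is $e^{-f_j(3/4)}$, and $f_1(3/4)=\ln4$. Within one column, $j$ given rows agree with probability $e^{-\alpha_j}$. The sequence $\alpha_j$ is increasing and concave, with $\alpha_1=0$.

For nonnegative integer vectors $m,m'$ with equal totals and $s\in(0,1)$, let
$$C_s(m,m')=\sum_w\big[(1-s)m(w)+s\,m'(w)-m(w)^{1-s}m'(w)^s\big].$$
Every term is nonnegative and concave in $s$. With $t=\lfloor\frac{j-1}2\rfloor$ and $t'=\lceil\frac{j-1}2\rceil$, put
$$\delta_j=\sup_s C_s\big((t+1,t'),(t,t'+1)\big).\tag{1}$$
For example, $\delta_1=\delta_2=1$ and $\delta_3=3-2\sqrt2$. Let $J$ consist of $p$ and the odd integers in $[1,p]$.

### B. Problem Statement and Main Result

The assembler receives the pooled, unlabelled reads. It knows $G$ and the parameters, but not the ancestor or the locations of the duplications. We seek the pairs $(\ell,\bar c)$ for which it can be correct up to switch errors w.h.p. The answer is given by three conditions.

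- **C1)** $\ell f_p(\sigma_r)>\gamma_r$ for every $r\ge0$.
- **C2)** $2\ell f_1(\sigma_r)>\gamma_r$ for every $r\ge0$.
- **C3)** $2\ell\alpha_j+\bar c\,\delta_j>1$ for every $j\in J$.

Equivalently, $\ell>\ell^*$ and $\bar c>\bar c^*(\ell)$, where
$$\ell^*=\max_{r\ge0}\frac{\gamma_r}{\min\{f_p(\sigma_r),\,2f_1(\sigma_r)\}},\qquad \bar c^*(\ell)=\max_{j\in J}\frac{1-2\ell\alpha_j}{\delta_j}.$$

**Theorem 1.** *Consider the model of Section II-A.*

*(a) If $\ell<\ell^*$ or $\bar c<\bar c^*(\ell)$, every assembler is correct up to switch errors with probability $o(1)$.*

*(b) If $\ell>\ell^*$ and $\bar c>\bar c^*(\ell)$, Algorithm 1 is correct up to switch errors w.h.p. It runs in polynomial time, with degree depending on the parameters.*

For $p=2$, Jensen's inequality gives $f_2\le2f_1$. The diploid thresholds are therefore $\ell^*=\max_r\gamma_r/f_2(\sigma_r)$ and $\bar c^*=1$.

**Corollary 2.** *Let $\ell_1=\max_{r\ge0}\gamma_r/f_1(\sigma_r)$. Then $\ell_1/2\le\ell^*<\ell_1$. For $\ell^*<\ell<\ell_1$, each haplotype w.h.p. contains interleaved repeats that no read can bridge, and it cannot be reconstructed from its own reads at any depth. The genome can nevertheless be assembled up to switch errors when $\bar c>\bar c^*(\ell)$.*

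The corollary does not contradict the argument for Condition I1 in [7]. That argument admits any two strings of equal length as an alternative genome, however dissimilar they are.

## III. Information-Theoretic Necessary Conditions

An output matches at most $G^p$ genotypes, one for each rotation of its rows. Suppose that side information splits the problem into $T$ independent parts, and that every guess of the genotype of a part fails with probability at least $\rho$. Then the assembler succeeds with probability at most
$$G^p(1-\rho)^T,\tag{2}$$
which tends to zero if $T\rho=\Omega(n^2)$.

In Claims 1 and 2, a part is an interval outside the duplications, or an interval of some $I_r$ together with its second copy. We reveal all columns outside the parts. For each part, we reveal the first and last $L-1$ columns of its intervals and the multiset of length-$L$ substrings of its rows. This determines the law of the reads, so the reads give no further information. A *slot* is a block of $L$ consecutive columns.

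**Claim 1.** *If $\ell f_p(\sigma_r)<\gamma_r$ for some $r\ge0$, the success probability is $o(1)$.*

*Proof.* We apply Ukkonen's transposition [2] to all rows at once.

Suppose $r\ge1$. Divide the duplication into $\lceil n^2\rceil$ parts, each having $G^{\gamma_r-o(1)}$ slots per copy. A slot equals its copy with probability $e^{-Lf_p(\sigma_r)}$. So w.h.p. a given part has such a slot in its first third and in its last third. Its middle third w.h.p. has a copy pair with different genotypes. On this event, exchange between the two copies everything between the first and the last matching slot. This involution preserves probability and side information, and changes the genotype. Hence $\rho\ge1/2-o(1)$.

Suppose $r=0$. Take $\lceil n^2\rceil$ parts outside the duplications, each with $N=G^{1-o(1)}$ slots. Generate a part by drawing $N$ independent slots and arranging them in uniformly random order. If $Q$ is the law of a slot, then $N^2\sum Q^2\to\infty$ and $\sum Q^3\le(\sum Q^2)^{3/2}$. By Chebyshev's inequality, w.h.p. the first half of the draws contains two equal slots $U$, and the second half contains two equal slots $V$. Select these four draws before ordering.

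With probability $1/3$ they interleave, say as $A\,U\,B\,V\,C\,U\,D\,V\,E$. Exchanging $B$ and $D$ is an involution on the interleaved orders and preserves the side information. The first slots of $B$ and $D$ exist w.h.p., and they form a uniform pair of the remaining draws. So their genotypes differ w.h.p., and $\rho\ge1/6-o(1)$. In both cases, (2) applies. ∎

This proof also works for $p=1$. In that case it produces, w.h.p., interleaved repeats of length at least $L$ in some part. Since $f_1<\min\{f_p,2f_1\}\le2f_1$, Corollary 2 follows from this observation and Theorem 1.

**Claim 2.** *If $2\ell f_1(\sigma_r)<\gamma_r$ for some $r\ge0$, the success probability is $o(1)$.*

*Proof.* Suppose $r\ge1$. Take $\Omega(G^{\gamma_r}/L)$ parts of $2L-1$ columns per copy. With probability $\Omega(e^{-2Lf_1(\sigma_r)})$, the two copies of row 1 differ at the central column and nowhere else. Exchanging the two central letters preserves the side information and changes the genotype. It changes the probability by a bounded factor. Thus $T\rho=G^{\Omega(1)}$.

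Suppose $r=0$, so that $4^L=G^{1-\Omega(1)}$. There are w.h.p. at most $2\lambda pG$ reads, and the number of such read multisets is at most $(2\lambda pG+1)^{4^L}=e^{o(G)}$. Each leads to success for at most $G^p$ genotypes, and each genotype has probability $e^{-\Omega(G)}$. ∎

**Claim 3.** *If $2\ell\alpha_j+\bar c\,\delta_j<1$ for some $j\in J$, the success probability is $o(1)$.*

*Proof.* The hypothesis for $j=2$ implies the one for $j=1$, so assume $j\ne2$. Take $\Omega(G/L)$ parts of $2L-1$ columns outside the duplications. Reveal the starting position of every read, and every letter except that of row 1 at the centre of each part.

Let $t,t'$ be as in (1). With probability $\Omega(e^{-2L\alpha_j})$, a part has the following properties:

- Rows $1,\dots,j$ agree away from the centre.
- Every other row differs from row 1 at both neighbours of the centre.
- At the centre, rows $2,\dots,j$ contain $t$ letters $A$ and $t'$ letters $C$.

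Consider testing whether the hidden letter is $A$ or $C$. Both have prior probability bounded away from zero. The relevant data are $L$ independent pairs of Poisson counts, with means $\lambda(t+1,t')$ or $\lambda(t,t'+1)$.

Chernoff's theorem [14] states that the optimal error exponent for i.i.d. samples from mutually absolutely continuous laws $Q,Q'$ is $\sup_s(-\ln\sum Q^{1-s}Q'^s)$. For $j\ge3$ this equals $\lambda\delta_j$. For $j=1$, all the counts vanish with probability $e^{-\lambda L}$. Hence $\rho\ge e^{-(2\alpha_j+\lambda\delta_j+o(1))L}$ and $T\rho=G^{\Omega(1)}$. ∎

Claims 1–3 prove Theorem 1(a).

## IV. An Algorithm That Attains the Necessary Conditions

### A. Algorithm

Assume C1–C3. Fix $b>1/\ell$ such that
$$\gamma_rb\le\min\{f_p(\sigma_r),2f_1(\sigma_r)\}\quad(r\ge0),\qquad b\le2\alpha_j+\lambda\delta_j\quad(j\in J).\tag{3}$$
In particular, $b\le\ln4$ and $b\le\lambda$. Fix $\varepsilon\in(0,1/4)$ with $b\ell(1-2\varepsilon)>1$, and set $k_0=\lfloor\varepsilon L\rfloor$ and $k=L-k_0$. For some $\varepsilon'>0$,
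$$b(k-k_0)\ge(1+\varepsilon')n.\tag{4}$$
Fix $\xi>0$ with $3\xi<\eta$ and $3\xi<1-\eta-e^{-f_1(\sigma_r)}$ for all $r\ge0$. Put $M_0=\lceil12n/\xi^2\rceil$. Let $M$, and then $R$, be sufficiently large constant integer multiples of $k_0$.

A $k$-mer is *observed* if it occurs in a read. For a string or array $Y$, let $\mathrm{miss}(Y)$ count the occurrences of unobserved $k$-mers in its rows.

A *certificate* is a $p$-row array on $[-M,M+k)$ with two properties. All its $k$-mers are observed. On every $M_0$ consecutive columns, any two rows agree in a fraction within $\xi$ of $1-\eta$. The restriction of a certificate to $[0,k)$ is an *anchor*.

Let $\mathcal A_u=\{X_h[u:u+k_0]:1\le h\le p\}$. A word $w$ of length $L$ *fits* at $u$ if $w[c:c+k_0]\in\mathcal A_{u+c}$ for all $0\le c\le k$. Position $u$ is *ambiguous* if some word fits both at $u$ and at another position.

For a position $i$, let $\Lambda_i=[i-R,i+R)$. A *window* is an interval $[u,u+L)\subseteq\Lambda_i$, identified with its starting position $u$. A *candidate* is a $p$-row array on $\Lambda_i$ whose set of $k_0$-mers at $u$ equals $\mathcal A_u$ whenever $[u,u+k_0)\subseteq\Lambda_i$.

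**Algorithm 1.**

1. **Scaffold.** Start with any anchor $A$ and $t=0$. While $t<G$, record $A$ at position $t$ and do the following. Among arrays of width $d+k$, with $d\in[R,2R]$, that begin with $A$ and end with an anchor $B$, choose one minimizing $\mathrm{miss}$. Set $A\leftarrow B$ and $t\leftarrow t+d$.

2. **Placement.** For each read $x$, minimize $\mathrm{miss}(y)$ over positions $t$ and strings $y$ on $[-d,d'+k)$, with $d,d'\in[R,3R]$. Require that $y[0:L]=x$, that $y$ begins with a row of an anchor recorded at $t-d$, and that it ends with a row of an anchor recorded at $t+d'$. Place $x$ at a minimizing $t$.

3. **Alleles.** Estimate $\mathcal A_u$ by the set of $k_0$-mers that the placed reads show at $u$. If $p=2$, the set of letters at each position determines the genotype; output it.

4. **Dosage.** If $p\ge3$, use the estimated sets to find, for each $i$, a candidate $Y$ maximizing
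$$\prod_{c\in\Lambda_i}P(Y[c])\ \prod_u\prod_x\#\{h:Y_h[u:u+L]=x\}.$$
Here $Y[c]$ is column $c$, $u$ ranges over the unambiguous windows, and $x$ ranges over the reads that fit at $u$. Output $Y[i]$ as column $i$.

Every array considered has $O(\ln G)$ entries, so exhaustive search takes polynomial time.

### B. Properties of a typical genome and read set

Put $W=\lceil n^2\rceil$. A *track* $(h,o)$ is the string $c\mapsto X_h[o+c]$. We call $o$ its *offset* and $c$ a *coordinate*. Coordinates lie in $[-W,W]$ unless stated otherwise.

If $o$ is within distance $3W$ of $I_r$, we call $o$ and $o+\Delta_r$ *twins*, and set $\gamma(o)=\gamma(o+\Delta_r)=\gamma_r$. An offset without a twin has $\gamma(o)=1$. A *class* is an offset together with its twin, if it has one. Two classes are *far* if all distances between their members exceed $6W$.

The *cell* of a class at coordinate $c$ consists of the columns $o+c$, with $o$ in the class. For pairwise far classes, all cells with $|c|\le3W$ are independent, because no column or copy pair meets two of them.

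A *hole* is a pair $(h,u)$ such that no read of haplotype $h$ starts in $[u-k_0,u]$. If $X_h[u:u+k]$ is unobserved, then $(h,u)$ is a hole. Let $D(i)$ count the holes within distance $W$ of $i$. Holes are independent of $X$.

**Claim 4.** *For every sufficiently large constant $K$, the following hold w.h.p.*

- **E1)** *Within any $2W+1$ consecutive positions, no haplotype has $K$ holes at pairwise distance greater than $k_0$.*
- **E2)** *No two distinct tracks agree on $K$ disjoint intervals of length $k_0$.*
- **E3)** *On every $M_0$ consecutive coordinates, the fraction of agreement of two distinct tracks is within $\xi$ of its mean.*

*Proof.* E1 fails with probability at most $Gn^{O(1)}e^{-\lambda Kk_0}$.

The genome consists of independent units, each a column or a copy pair. When two distinct tracks are compared, each letter equality involves at most two units, and each unit is involved in at most two equalities. So among any $Kk_0$ equalities, some third are independent. Each has probability at most $1-\eta$. Thus E2 fails with probability at most $G^2n^{O(1)}(1-\eta)^{Kk_0/3}$.

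For E3, the number of agreements depends on at most $2M_0$ units, and each changes it by at most 2. The bounded differences inequality [15] gives failure probability at most $2e^{-\xi^2M_0/4}\le2G^{-3}$ for each of the $O(G^2)$ comparisons. ∎

Holes in different runs of consecutive holes are more than $k_0$ apart. So under E1 the holes counted by $D(i)$ form fewer than $pK$ runs, and there are $n^{O(1)}$ possibilities for them. Hence
$$\Pr(D(i)\ge t,\ \mathrm{E1})\le n^{O(1)}e^{-bt}.\tag{5}$$

We will often use a *forest bound*. If $t$ letter equalities form a forest on independent cells, they hold with probability $4^{-t}$. This follows by removing leaves, since every letter is uniform.

A *link of span* $g\ge1$ between offsets $o$ and $o'$ is an interval of $\max(k-g,0)$ coordinates with the following property. It can be cut into at most $\lceil2/\varepsilon\rceil$ subintervals, on each of which a track with offset $o$ agrees with a track with offset $o'$.

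**Claim 5.** *For $K$ sufficiently large, the following holds w.h.p. If links form a connected graph on a set of offsets containing $i$, and $\sum(g-1)\le D(i)$, then these offsets lie in fewer than $K$ classes, which are pairwise far.*

*Proof.* Start from the class of $i$ and add classes one at a time, each through a link to a class already present. A violation leads to one of two structures:

(a) $K$ pairwise far classes joined by $K-1$ links.

(b) $\kappa<K$ pairwise far classes joined by $\kappa-1$ links, and one more link to an offset $o^*$. The class of $o^*$ is new, and fails to be far from some earlier class.

In (a), the letter equalities form a forest. In (b), suppose first that $o^*=o+e$, where $o$ belongs to an earlier class and $|e|\le2W$. Then $e\ne0$. The last link joins cells at coordinates $c$ and $c+e$, at most once for each $c$. All other equalities join cells at equal coordinates. The edges $\{c,c+e\}$ contain no cycle, so we again have a forest. If there is no such $o$, the columns $o^*+c$ are independent of one another and of the cells in use, and they are leaves.

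By the forest bound and (5), a specified structure with $t$ links occurs, together with E1, with probability at most $n^{O(1)}e^{-btk}$. There are $G^Kn^{O(1)}$ structures of type (a), with $t=K-1$. There are $G^\kappa n^{O(1)}$ of type (b), with $t=\kappa$. By (4), both union bounds vanish for large $K$. ∎

Fix $K$ satisfying Claims 4 and 5. It does not depend on $M$ or $R$.

The next claim lets us move equalities from different coordinates to a single coordinate. For pairwise far classes, a *model slice* consists of one independent cell per class, with the columns of twin offsets distributed as a copy pair. For a set $E$ of equalities between tracks, let $\pi(E)$ be the probability that they hold in the model slice.

**Claim 6.** *Let $E_1,\dots,E_t$ be sets of equalities between tracks of pairwise far classes, imposed at $t$ distinct coordinates. They all hold with probability at most $\pi(E_1\cup\dots\cup E_t)$.*

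*Proof.* Regard the ancestral and haplotype letters of the model slice as vertices. Let $\omega$ be the set of copying steps at which no resampling occurred. Given $\omega$, its components receive independent uniform letters. Therefore
$$\pi(E\mid\omega)=4^{-(\operatorname{rk}(E\cup\omega)-\operatorname{rk}\omega)},$$
where $\operatorname{rk}$ is the rank of an edge set in the graphic matroid. By submodularity, this probability is increasing in $\omega$, and $\pi(E\cup F\mid\omega)\ge\pi(E\mid\omega)\pi(F\mid\omega)$.

Increasing functions of independent bits are nonnegatively correlated [16]. Hence $\pi(E\cup F)\ge\pi(E)\pi(F)$. The actual cells at a coordinate differ from the model slice only by the absence of some copying steps, so $E_a$ holds there with probability at most $\pi(E_a)$. Different coordinates are independent, and the claim follows. ∎

### C. Proof of correctness of the scaffold and the placement

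Let $y$ be a string on an interval of coordinates. For each observed $k$-mer $y[u:u+k]$, choose a track that agrees with it there, called its *source*. Consecutive observed $k$-mers, starting at $u<v$, give a *junction*: their sources agree on $[v,u+k)$. This is a link of span $g=v-u$, and $\sum(g-1)\le\mathrm{miss}(y)$. Thus $y$ gives a walk on tracks. Erasing its loops leaves a subsequence of its junctions.

We exclude false walks by the following union bound. Consider a system of $O(1)$ junctions on $\kappa<K$ pairwise far classes, with a distinguished offset $i$. Put $\nu=\kappa-1+\gamma(i)$. For each value of $\kappa$ and $\gamma(i)$, there are $G^\nu n^{O(1)}$ such systems.

Group the coordinates by residue modulo $k$. A junction has at most one coordinate of each residue, and it misses at most $g$ residues. For a given residue, let $z$ be the number of junctions that miss it. Suppose that for all but $k_0$ residues,
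$$\Pr(\text{the equalities at coordinates of this residue hold})\le e^{-b(\nu-z)}.\tag{6}$$
Then all the junctions hold with probability at most $e^{-b\nu(k-k_0)+b\sum g}$. By (4) and (5), w.h.p. no such system holds with $\sum(g-1)\le D(o)$ for one of its offsets $o$.

If the junctions form a connected, bridgeless multigraph on the classes, (6) holds whenever $z\ge1$. Deleting $z$ edges leaves at most $z$ components, so the forest bound gives at most $4^{-(\kappa-z)}\le e^{-b(\nu-z)}$ when $z\le\kappa$. For $z>\kappa$, (6) is trivial. For such systems it remains to check $z=0$.

An array is *true at offset $o$* on an interval if its rows there are the $p$ tracks with offset $o$, in some order.

**Claim 7.** *W.h.p. the following holds for every $p$-row array $Y$ whose first and last $k$-mers are observed. If $Y$ is true at offset $i$ on its first $k$ columns, true at offset $o$ on its last $k$ columns, and $\mathrm{miss}(Y)\le D(i)$, then $o=i$.*

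*Proof.* Suppose $o\ne i$. Use the true tracks as the first and last sources. By Claim 5, all sources lie in fewer than $K$ pairwise far classes. Erasing loops in each row leaves $O(1)$ junctions. They form $p\ge2$ walks from offset $i$ to offset $o$, so their multigraph on the classes is connected and bridgeless.

Let $z=0$ and apply Claim 6. In the model slice, the equalities make the column at $o$ a prescribed permutation of the column at $i$. They also make a letter of every other class equal to a letter at $i$.

If $o$ is the twin of $i$ in duplication $r$, the probability is at most $e^{-f_p(\sigma_r)}4^{-(\kappa-1)}$. Otherwise it is at most $e^{-f_p(3/4)}4^{-(\kappa-2)}$. By (3), both are at most $e^{-b\nu}$. This proves (6). ∎

**Claim 8.** *W.h.p. the following holds for every string $y$ whose first and last $k$-mers are observed and agree with tracks of offset $i$. If $y[0:L]$ is a read that starts at position $o$, and $\mathrm{miss}(y)\le D(o)$, then this read fits at $i$.*

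*Proof.* Otherwise there is an interval $I\subseteq[0,L)$ of length $k_0$ on which $y$ agrees with no track of offset $i$. Choose a $k$-mer of the read that covers $I$, and give it a source with offset $o$. Give the two end $k$-mers sources with offset $i$.

Let $u$ and $v$ start the nearest $k$-mers before and after the chosen one whose sources have offset $i$. Neither covers $I$, so $[u,u+k)$ and $[v,v+k)$ share fewer than $k_0$ coordinates. Erase loops separately from $u$ to the chosen $k$-mer, and from there to $v$. By Claim 5, this leaves $O(1)$ junctions on pairwise far classes. They form a closed walk on the classes, which is bridgeless. The walk visits offset $i$ only at its ends.

Take a residue with $z=0$, other than those of the shared coordinates. Its coordinates are nondecreasing along the walk. They differ at the first and last junctions, which lie in $[u,u+k)$ and $[v,v+k)$. Split the walk at a track $\tau$ where the coordinate increases. The two halves use disjoint coordinates and are independent. Let them visit $\kappa_1$ and $\kappa_2$ classes, and apply Claim 6 to each half.

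If $\tau$ is outside the class of $i$, then $\kappa_1+\kappa_2\ge\kappa+2$. The probability is at most $4^{-(\kappa_1-1)-(\kappa_2-1)}\le4^{-\kappa}$.

Otherwise the offset of $\tau$ is the twin of $i$, in some duplication $r$. Each half then forces a letter at $i$ to equal a letter at its twin. Since $\kappa_1+\kappa_2\ge\kappa+1$, the probability is at most $e^{-2f_1(\sigma_r)}4^{-(\kappa-1)}$. In both cases (3) gives (6). ∎

**Claim 9.** *W.h.p., after one common rotation of the positions, Step 2 places every read at a position where it fits.*

*Proof.* Assume the conclusions of Claims 4, 5, 7 and 8.

*Anchors have well-defined positions.* By Claim 5, the sources of a row of a certificate are among fewer than $2pK$ tracks. A change of source makes two distinct tracks agree on the next $k_0$ coordinates. By E2, the changes in all rows lie in at most $pK(2pK)^2$ intervals of length $2k_0$.

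For large $M$, each of $[-M,0)$ and $[k,M+k)$ therefore contains $M_0+k$ consecutive coordinates on which every row follows a single track. By E3 and the choice of $\xi$, these tracks are distinct and have a common offset. So a certificate has a true interval of length $k$ on each side of its anchor.

Join the left side of one certificate to the right side of any certificate of the same anchor $A$. Claim 7 shows that all these offsets coincide. Call their value $\mathrm{pos}(A)$.

*Anchors are frequent.* By E1, for large $R$, any $R$ consecutive positions contain an $i$ with no hole within distance $M$. By E3, the columns of $X$ around $i$ form a certificate, in any row order. Its anchor has position $i$.

*Step 1 is correct.* Let $\mathrm{pos}(A)=i$. One admissible array follows a certificate of $A$ to its right true interval, and then follows $X$ to an anchor at distance between $R$ and $2R$. So the minimum of $\mathrm{miss}$ is at most $D(i)$. Extend a minimizer through certificates of $A$ and $B$ to true intervals. This adds no unobserved $k$-mer. Claim 7 gives $\mathrm{pos}(B)=i+d$.

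*Step 2 is correct.* Let a read start at $o$ on haplotype $h$. There are recorded anchors at distance between $R$ and $3R$ on both sides of $o$. Follow haplotype $h$ in both directions to the true intervals of their certificates, and then follow the corresponding certificate rows. This string is admissible, so the minimum of $\mathrm{miss}$ is at most $D(o)$. Extend a minimizer through certificates as before, and apply Claim 8. ∎

### D. Proof of correctness of the genotype

Fix a position $i$, with twin $i'$ if it has one. If it does, let $r$ be the corresponding duplication. Let $S_i$ be the union of the windows $u$ that share a fitting word with $u+i'-i$. Put $S_i=\emptyset$ if there is no twin. Let $N_i$ count the windows that share a fitting word with a position other than $u$ and $u+i'-i$. Every ambiguous window is contained in $S_i$ or counted by $N_i$.

Since $|\Lambda_i|=O(L)$, any union of windows is a union of $O(1)$ of them. Hence $S_i$ can be cut into $O(1)$ intervals, on each of which a specified row agrees with a specified row at the twin. There are $n^{O(1)}$ such *descriptions*. Under a given description, each column of $S_i$ carries an equality of probability at most
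$$e^{-f_1(\sigma_r)}\le e^{-b\gamma(i)/2}.\tag{7}$$

Let $\mathcal F_i$ denote the cells of the class of $i$. They determine $S_i$. Let $\mathcal E$ be the event that E2 holds and that Claim 5 holds for links of span 1. This event depends only on $X$ and holds w.h.p.

**Claim 10.** $\mathbb E[e^{bN_i}\mathbf 1_{\mathcal E}\mid\mathcal F_i]\le n^{O(1)}$.

*Proof.* Each window counted by $N_i$ gives a link of span 1 from $i$ to another class. Assign the window to one such class. On $\mathcal E$, there are fewer than $K$ of these classes, and they are far from each other and from the class of $i$.

If a class receives $t_a\ge1$ windows, they cover at least $L-1+t_a$ coordinates. At each of these, a specified letter of the class equals a letter known from $\mathcal F_i$. There are $Gn^{O(1)}$ choices for the class and these equalities. Each choice has conditional probability at most $4^{-(L-1+t_a)}$.

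Since $G4^{-L}\le1$, multiplying over the classes gives $\Pr(N_i=t,\mathcal E\mid\mathcal F_i)\le n^{O(1)}4^{-t}$. The claim follows from $b\le\ln4$ and $N_i=O(n)$. ∎

By (4), $\sum_ie^{-b\gamma(i)k}=G^{-\Omega(1)}$. It is therefore enough to bound the probability of each remaining error at $i$, together with $\mathcal E$, by
$$n^{O(1)}e^{-b\gamma(i)k}.\tag{8}$$

**Claim 11.** *W.h.p. Step 3 computes every $\mathcal A_i$ exactly.*

*Proof.* By Claim 9, the estimates contain no false $k_0$-mer, and every read from an unambiguous position is placed correctly. Consider the $k$ windows $u\in(i-k,i]$, all of which contain $[i,i+k_0)$. Suppose $T$ of them lie in $S_i$. Given $X$, the probability that haplotype $h$ has no read at any unambiguous one is at most $e^{-b(k-T-N_i)}$.

The $T$ windows have $2T$ distinct end columns, all in $S_i$. Average using Claim 10, and sum over descriptions using (7). The result is at most $n^{O(1)}\max_Te^{-b(k-T)-b\gamma(i)T}$, which is at most (8). ∎

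This proves Theorem 1(b) for $p=2$. For $p\ge3$ we need the following inequalities, proved in the Appendix. Put
$$d_t=(\sqrt{t+1}-\sqrt t)^2,\qquad \beta_j=\tfrac12\big(d_{\lfloor(j-1)/2\rfloor}+d_{\lceil(j-1)/2\rceil}\big).$$
If $p=2q\ge4$, let $s^*$ attain the supremum defining $\delta_p$. Call a pair of count vectors *tight* if one is $(q,q)$ and the other is $(q-1,q+1)$, on the same two words.

**Claim 12.** *Let $m\ne m'$ be nonnegative integer vectors with total $j\le p$.*

*(a) $C_{1/2}(m,m')\ge\beta_j$. Also, $\beta_j=\delta_j$ for odd $j$.*

*(b) Let $p\ge4$ be even and $s\in\{1/2,s^*,1-s^*\}$. If $j<p$, then $C_s(m,m')\ge(\beta_j+\delta_p)/2$. If $j=p$, then $C_s(m,m')\ge\delta_p/2$, and $C_s(m,m')\ge\delta_p$ unless the pair is tight.*

For even $j$ we have $\beta_j=(\beta_{j-1}+\beta_{j+1})/2$. So (3) and the concavity of $\alpha_j$ give
$$2\alpha_j+\lambda\beta_j\ge b\qquad\text{for all }j\le p,\text{ except possibly }j=p\text{ even}.\tag{9}$$

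**Claim 13.** *For $p\ge3$, Step 4 applied to the true sets $\mathcal A_u$ w.h.p. returns the correct multiset at every position.*

*Proof.* Fix $i$. The restriction of $X$ to $\Lambda_i$ is a candidate. We bound the probability that a candidate $Y$ with a wrong multiset at $i$ scores at least as high.

*Patterns.* Cut $\Lambda_i$ into $O(1)$ blocks of length $k_0$. On each block, $X$ and $Y$ have the same set of rows. So $Y_h=X_{\phi(h)}$ and $X_h=Y_{\psi(h)}$ there, for some maps $\phi,\psi$. Call the block and its columns *unchanged* if the multisets of rows agree, and in that case take $\phi$ to be a permutation. On a changed block two rows of $X$ coincide. By E2, there are fewer than $p^2K$ changed blocks.

The *pattern* of $(X,Y)$ records these maps, the changed blocks, a description of $S_i$, and which of the $2p$ rows are equal on each window. For any two rows, the windows on which they agree form $O(1)$ runs. So there are $n^{O(1)}$ patterns. Fix one that can occur. It determines $Y$ as a function of $X$.

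*A Chernoff bound.* Let $m_u$ and $m'_u$ count the words that $X$ and $Y$ show on window $u$. The pattern determines $C_s(u):=C_s(m_u,m'_u)$.

The reads that fit at an unambiguous $u$ are exactly those that start there. Given $X$, their counts are independent Poisson variables with means $\lambda m_u$. By Markov's inequality for the $s$-th power of the score ratio, $Y$ scores at least as high as $X$ with probability at most
$$\prod_c\Big(\frac{P(Y[c])}{P(X[c])}\Big)^s\prod_{u\text{ unambiguous}}e^{-\lambda C_s(u)}.$$
The second product is at most $e^{bN_i}\prod_{u\not\subseteq S_i}e^{-\min(\lambda C_s(u),b)}$. Averaging over $X$ and using Claim 10, the pattern contributes at most
$$n^{O(1)}\prod_cF_c\prod_{u\not\subseteq S_i}e^{-\min(\lambda C_s(u),b)}.\tag{10}$$
Here $F_c$ is the expectation of $(P(Y[c])/P(X[c]))^s$ times the indicator of the equalities that the pattern imposes at $c$.

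Under these equalities, $\psi$ inverts the map $X[c]\mapsto Y[c]$. Hölder's inequality therefore gives $F_c\le1$. At an unchanged column the ratio is 1, so $F_c$ is the probability of the equalities.

*Assigning columns to windows.* The block containing $i$ is changed. Group the changed blocks into clusters, joining two when fewer than $L$ columns separate them. For large $R$, the cluster of $i$ has $L$ unchanged columns of $\Lambda_i$ on each side.

There are $k$ windows that contain the first block of this cluster and begin before it. Assign to each its first column. Likewise, assign its last column to each of the $k$ windows that contain the last block and end after it. This assigns $2k$ distinct unchanged columns. A window that receives two columns is called *double*; it contains the whole cluster.

Let column $c$ be assigned to window $u$. Then $m_u\ne m'_u$, since $u$ contains a changed block. Form a graph on the $2p$ rows. Join rows that are equal on $u$, and join $Y_h$ to $X_{\phi(h)}$, where $\phi$ is the permutation at $c$. Each component has equally many rows from $X$ and $Y$, and its rows agree at $c$.

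Some component has different word counts in $X$ and $Y$. Let it have $j$ rows of $X$, and call $j$ the *size* of the assignment. Then $F_c\le e^{-\alpha_j}$. Claim 12, applied to this component, bounds $C_s(u)$ from below.

The *gain* of a window is the negative logarithm of the factors of (10) belonging to it and to its assigned columns. To prove (8), it suffices to choose $s$ so that every window gains at least $b\gamma(i)/2$ per assigned column. Windows inside $S_i$ do so by (7). The others do so if $\lambda C_s(u)\ge b$. For the remaining windows, we show a gain of at least $b/2$ per column.

*Odd $p$.* Take $s=1/2$, and credit half of $\lambda C_s(u)$ to each assigned column. An assignment of size $j$ gains at least $\alpha_j+\lambda\beta_j/2\ge b/2$, by (9).

*Even $p$.* We use $s\in\{1/2,s^*,1-s^*\}$. By Claim 12(b), (3) and (9), a window with one assigned column gains at least $b/2$ for each of these values.

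If no double window is tight, take $s=1/2$. The argument for odd $p$ applies, because an assignment of size $p$ now has $C_s(u)\ge\delta_p$.

Suppose instead that a double window $u_0$ is tight. At any unchanged column of $u_0$, its two words must agree, since $X$ and $Y$ have the same multiset there. Thus the pattern forces all $p$ rows to agree, and $F_c\le e^{-\alpha_p}$ at every column of $u_0$ outside the span of the cluster.

For the same reason, the count vectors of any tight double window are those of the rows restricted to that span. So one value $s\in\{s^*,1-s^*\}$ gives $C_s(u)=\delta_p$ for all tight double windows. Each of them gains at least $2\alpha_p+\lambda\delta_p\ge b$.

Any other double window has one assigned column inside $u_0$, since both windows have length $L$ and contain the cluster. Let its other assignment have size $j$. If $j=p$, Claim 12(b) gives a gain of at least $2\alpha_p+\lambda\delta_p\ge b$. If $j<p$, the gain is at least
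$$\alpha_p+\alpha_j+\lambda(\delta_p+\beta_j)/2\ge b,$$
by (3) and (9). Summing (10) over the patterns gives (8). ∎

Claims 11 and 13 complete the proof of Theorem 1(b).

## V. Numerical Evaluation

Table I evaluates the asymptotic formulas; it is not a simulation. We take the human-like heterozygosity $\eta=0.001$ and one duplication with $\gamma_1\ge0.1$, which then determines both $\ell^*$ and $\ell_1$.

| | $p=2$ | $p=3$ | $p=4$ | $p=6$ |
|---|---|---|---|---|
| $\ell^*/\ell_1$, divergence $0.01$ | 0.92 | 0.85 | 0.79 | 0.69 |
| $\ell^*/\ell_1$, divergence $0.001$ | 0.67 | 0.50 | 0.50 | 0.50 |
| $\ell^*/\ell_1$, divergence $0.0001$ | 0.52 | 0.50 | 0.50 | 0.50 |
| $1/\delta_p$ | 1 | 5.83 | 7.33 | 11.57 |

**Table I.** Critical read length relative to the haploid bound, and the supremum of the critical normalized depth.

For small rates, $f_j(\sigma)\approx\sigma+j\eta$. The saving in read length is therefore greatest for young duplications, which are the hardest ones for haploid assembly. Where the ratio is $0.50$, the binding condition is C2. Its obstruction is a pair of equally spaced repeats between which a letter can be exchanged, as in Condition I2 of [7]. Further haplotypes do not lower this threshold.

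For triploid genomes, $\bar c^*(\ell)=\max\{1,(3+2\sqrt2)(1-2\ell\alpha_3)\}$. For every $p\ge3$, we have $\bar c^*=1$ once $2\ell\alpha_3\ge1$. As $\ell\theta\to0$, dosage must be inferred from read counts, and $\bar c^*$ tends to $1/\delta_p$. This limit grows like $2p$ per haplotype.

## VI. Conclusions and Future Work

We have determined the read length and coverage thresholds for assembly up to switch errors, at every fixed ploidy, in a random model with substitutions and long duplications. In this model there is no gap between the information-theoretic limit and polynomial-time assembly. Additional haplotypes lower the required read length, while from ploidy three onward they can raise the required depth per haplotype.

Several questions remain. The proof uses uniform base composition and duplications with two copies. High-copy repeats, such as satellite arrays, fall outside Claim 5. The model has no indels or sequencing errors. Finally, Algorithm 1 uses exhaustive search, and its degree is large. A practical version of its scaffolding and placement steps would show how much of the saving in read length is available on real genomes.

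## Appendix: Proof of Claim 12

With $y=t+\frac12$, we have $d_t=2y-2\sqrt{y^2-1/4}$. This is a series in negative odd powers of $y$ with positive coefficients. So $d_t$ is decreasing and convex, and $\beta_j$ is decreasing.

(a) Choose words $w,w'$ with $m(w)>m'(w)=:t$ and $m'(w')>m(w')=:t'$. Then $t+t'+1\le j$, and
$$C_{1/2}(m,m')=\tfrac12\sum\big(\sqrt m-\sqrt{m'}\big)^2\ge\tfrac12(d_t+d_{t'})\ge\beta_{t+t'+1}\ge\beta_j.\tag{11}$$
For odd $j$, the function of $s$ in (1) is concave and symmetric about $1/2$. Hence $\delta_j=\beta_j$.

(b) Let $p=2q$, $A=\ln(1+1/q)$ and $B=-\ln(1-1/q)$. Differentiating in (1) gives $e^{s^*(A+B)}=B/A$. The identity $e^A-1=1-e^{-B}$ gives $e^{(A+B)/2}=\sinh(B/2)/\sinh(A/2)$. Therefore
$$\big(\tfrac12-s^*\big)(A+B)=\chi(B/2)-\chi(A/2),\qquad\chi(x)=\ln\frac{\sinh x}{x}.$$
Since $0\le\chi'(x)\le x/3$, the number $\zeta=1-2s^*$ satisfies
$$0\le\zeta\le\frac{B-A}{12}\le\frac1{9q^2}.$$
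Concavity and nonnegativity in $s$ give, for the three stated values of $s$,
$$C_s\ge(1-\zeta)C_{1/2},\qquad\delta_p\le(1+\zeta)\beta_p.\tag{12}$$

Next,
$$\frac{d_q}{d_{q-1}}=\Big(\frac{\sqrt q+\sqrt{q-1}}{\sqrt{q+1}+\sqrt q}\Big)^2\le\frac q{q+1}\le1-6\zeta.$$
Hence $\beta_p\le(1-3\zeta)\beta_{p-1}$, and
$$\delta_p\le(1-2\zeta)\beta_{p-1}.\tag{13}$$
For $j<p$, (11)–(13) give $C_s\ge(1-\zeta)\beta_j\ge(\beta_j+\delta_p)/2$. For $j=p$, they give $C_s\ge(1-\zeta)\beta_p\ge\delta_p/2$.

Finally, let $j=p$ and suppose the pair is not tight. If $t+t'+1<p$, then $C_s\ge(1-\zeta)\beta_{p-1}\ge\delta_p$. Otherwise the vectors are $(t+1,t')$ and $(t,t'+1)$ with $|t-t'|\ge3$. By convexity, $C_{1/2}\ge(d_{q-2}+d_{q+1})/2$. For every integer $e\ge1$,
$$\frac{(q-\frac32)^{-e}+(q+\frac32)^{-e}}{(q-\frac12)^{-e}+(q+\frac12)^{-e}}\ge\Big(\frac{q^2-\frac14}{q^2-\frac94}\Big)^e\ge1+\frac2{q^2}.$$
Applying this to each term of the series for $d_t$ gives $C_{1/2}\ge(1+2/q^2)\beta_p$. By (12),
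$$C_s\ge(1-\zeta)(1+2/q^2)\beta_p\ge(1+\zeta)\beta_p\ge\delta_p.\qquad∎$$
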